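\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\No}{\operatorname{Normal}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\FW}{\mathrm{FW}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\sums}{\sideset{}{^*}\sum}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1}\ }

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Network modularity in finite samples:\\ error bounds and a criterion for normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the error of the Normal approximation to network modularity, for any network with independent edges and any fixed assignment of nodes to groups. The bounds place no restriction on sparsity, on degree heterogeneity, or on the number and sizes of the groups. They control absolute error and relative error in the tail, both at the optimal order. Under the degree-based null model with bounded node parameters and a growing number of edges, we prove that standardized modularity is asymptotically standard Normal if and only if one explicit expected edge count diverges. This extends the central limit theorem of Franke and Wolfe, and corrects it when one group is dominant. Finally, we give a test statistic computed from the data alone, with no model for the edge variances, and prove that its small $p$-values are accurate in relative terms.
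\end{abstract}

Nodes in an observed network usually come with attributes, and a first question for the analyst is whether nodes sharing an attribute connect more often than their degrees would suggest. Modularity \cite{NG} measures this excess. Franke and Wolfe \cite{FW} turned it into a test, by stating a central limit theorem for the modularity of a covariate-based grouping under the degree-based null model of Chung and Lu \cite{CL}.

Their theorem leaves several needs unmet. It requires every expected degree to diverge and none to exceed a constant multiple of the average, which rules out both bounded-degree networks and networks with hubs. It requires the number of groups to be small relative to the number of nodes. It carries no error bound, although the $p$-values reported in applications lie far out in the tail. And its shift and scale are unknown in practice, so that they must be estimated under a further model for the edges.

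Here we address each of these points. Our main result is a finite-sample Normal approximation, of Berry--Esseen and of Cram\'er type, that holds for arbitrary edge means and arbitrary groups. We then identify the effective sample size of modularity under the null, and obtain a necessary and sufficient condition for normality. This condition shows that the theorem of \cite{FW} needs an extra hypothesis: with two very unequal groups, the limit can be Poisson. Last, we prove the same kind of error bound for a fully data-driven statistic.

Work since \cite{FW} has mainly treated other null models or other statistics. Li and Qi \cite{LQ} hold the network fixed and draw node labels independently at random. For that null, Miao and Yin \cite{MY1,MY2} give Berry--Esseen and Cram\'er-type bounds. Those of \cite{MY2} restrict the maximum degree, and give an error of order $n^{-1/4}\log n$ on $n$ nodes of bounded degree. In our setting, with bounded expected degrees and a few groups of comparable size, the error is of order $n^{-1/2}$. Mitra et al.\ \cite{MPC} prove limit theorems for likelihood-based and spectral variants of modularity in block models with diverging degrees, and Ma and Barnett \cite{MB} treat a spectral partition of a Gaussian weighted network. We know of no earlier error bound, necessary condition, or analysis of estimated shift and scale for the problem posed in \cite{FW}.

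\section{Modularity for an observed community assignment}

Consider an undirected network on $n$ nodes without self-loops. Throughout, its edges $A_{ij}\ge0$, $i<j$, are independent random variables with finite variances. We write $e=\{i,j\}$ for a pair of distinct nodes, and set
\[
\mu_e=\E A_e,\quad v_e=\Var A_e,\quad \xi_e=A_e-\mu_e,\quad m=\sum_e\mu_e,\quad V=\sum_ev_e .
\]
The ratio $\phi=V/m$ measures overall dispersion, and is at most $1$ for Bernoulli or Poisson edges. The degrees are $d_i=\sum_{j\ne i}A_{ij}$, and their total is $D$.

A covariate supplies a non-random assignment $g$ of the nodes to $K$ groups. Let $H_{ij}=1$ if $i\neq j$ and $g(i)=g(j)$, and let $H_{ij}=0$ otherwise. In the normalization of \cite{FW}, modularity is
\begin{equation}\label{eq:Q}
\Qh=\sum_{i<j}\Bigl[A_{ij}-\frac{d_id_j}{D}\Bigr]H_{ij},
\end{equation}
with $\Qh=0$ if $D=0$.

We shift $\Qh$ by the modularity of the expected network, and scale it by the standard deviation of its linear part. With $p_i=\E d_i/(2m)$, these are given by
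\begin{equation}\label{eq:bs}
b=\sum_{i<j}\Bigl[\mu_{ij}-\frac{\E d_i\,\E d_j}{2m}\Bigr]H_{ij},\qquad s^2=\sum_e c_e^2v_e,
\end{equation}
where
\begin{equation}\label{eq:c}
c_{ij}=H_{ij}-(Hp)_i-(Hp)_j+p^\top Hp .
\end{equation}

\section{Main result: A finite-sample limit theorem for modularity}

Our main result says that modularity obeys the classical error bounds for a sum of independent variables. Let $\Phi$ denote the standard Normal distribution function, and put
\[
\eta_e=\frac{c_e\xi_e}{s},\qquad L=\sum_e\E\min\bigl(\eta_e^2,|\eta_e|^3\bigr).
\]
Then $L\to0$ is Lindeberg's condition for the variables $\eta_e$. For tail probabilities we use Bernstein's condition:
\begin{equation}\label{eq:bern}
\E|\xi_e|^k\le\tfrac12\,k!\,B^{k-2}v_e\qquad\text{for all $e$ and all integers $k\ge3$}.
\end{equation}
Every binary network satisfies Eq.~\eqref{eq:bern} with $B=1$. Poisson edges, and negative Binomial edges with bounded $v_e/\mu_e$, satisfy it with $B$ of order $1+\max_e\sqrt{\mu_e}$.

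\begin{theorem}[Normal approximation for modularity]\label{thm:main}
Consider any $n$, any edge means, and any group assignment for which $s>0$.
\begin{enumerate}
\item[(a)] With no further assumption,
\[
\sup_x\Bigl|\Pr\Bigl(\frac{\Qh-b}{s}\le x\Bigr)-\Phi(x)\Bigr|\le 8.1\,L+47\,\frac{\phi}{s}.
\]
If $\E|\xi_e|^3\le Bv_e$ for all $e$, the right-hand side is at most $111B/s$.
\item[(b)] There are absolute constants $C,\gamma>0$ such that, under Eq.~\eqref{eq:bern},
\[
\Biggl|\frac{\Pr\bigl((\Qh-b)/s>x\bigr)}{1-\Phi(x)}-1\Biggr|\le C(1+x^3)\frac Bs,\qquad 0\le x\le\gamma\Bigl(\frac sB\Bigr)^{1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
This proof and all later ones appear in the Appendices.
\end{proof}

In particular, for every binary network with independent edges and every grouping, the error is at most $111/s$. Neither $n$ nor $K$ nor any feature of the degrees enters except through $s$. Because the means are arbitrary, the theorem describes modularity under alternatives as well as under the null. Proposition~\ref{prop:poisson} below shows that the rate $1/s$ and the range $s^{1/3}$ cannot be improved.

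\section{The null model and its informative edges}

To see what Theorem~\ref{thm:main} requires of a covariate, we need to know how large $s$ is when there is no community structure.

\begin{definition}[Degree-based null model]\label{def:null}
There are parameters $\pi_1,\dots,\pi_n>0$ and a constant $\kappa\ge1$, not depending on $n$, such that for all pairs
\[
\mu_{ij}=\pi_i\pi_j,\qquad \mu_e/\kappa\le v_e\le\kappa\mu_e,\qquad \E\xi_e^3\le\kappa v_e .
\]
We write $\tau=\sum_i\pi_i$ and $\pi_*=\max_i\pi_i$.
\end{definition}

The two moment conditions are Assumptions 4 and 5 of \cite{FW}. That paper assumes in addition that
\begin{equation}\label{eq:FWass}
n\pi_*/\tau=O(1),\qquad \sqrt n\min_i\pi_i\to\infty,\qquad \pi_*=o(\sqrt n),\qquad K=o(n).
\end{equation}
Its shift and scale are
\[
b_\FW=\sum_{i<j}\frac{\mu_{ij}\bigl(\E d_i+\E d_j-\sum_l\pi_l^2\bigr)}{2m}H_{ij},\qquad s_\FW^2=\sum_e(c^\FW_e)^2v_e ,
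\]
where $c^\FW_{ij}=H_{ij}-f_i-f_j+\sum_lp_lf_l$ and $f_i=\sum_jH_{ij}\mu_{ij}/\E d_i$. We replace all of Eq.~\eqref{eq:FWass} by a condition on one expected count.

\begin{definition}[Informative pairs]\label{def:inf}
Let $P_k=\sum_{i:g(i)=k}\pi_i/\tau$, and call group $k$ \emph{dominant} if $P_k>2/3$. If no group is dominant, the set $\cI$ of informative pairs consists of all within-group pairs. Otherwise it consists of all pairs with neither node in the dominant group. We put $\Lambda=\sum_{e\in\cI}\mu_e$.
\end{definition}

The reason for the second case is that the number of edges inside a dominant group is determined by the degrees and by the edges that avoid that group. The value $2/3$ is chosen for convenience.

\begin{theorem}[Criterion for asymptotic normality]\label{thm:iff}
Consider a sequence of networks satisfying Definition~\ref{def:null}, with arbitrary group assignments.
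\begin{enumerate}
\item[(a)] Suppose $\Lambda/(1+\pi_*^4)\to\infty$. Then $s^2$ and $s_\FW^2$ are of exact order $\Lambda$, and the distribution functions of $(\Qh-b)/s$ and $(\Qh-b_\FW)/s_\FW$ are uniformly within $O\bigl((1+\pi_*^2)/\sqrt\Lambda\bigr)$ of $\Phi$.
\item[(b)] Suppose $\pi_*$ is bounded and $m\to\infty$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $\Lambda\to\infty$;
\item[(ii)] $(\Qh-b)/s\dto\No(0,1)$;
\item[(iii)] $(\Qh-b_\FW)/s_\FW\dto\No(0,1)$.
\end{enumerate}
If also $\liminf\Lambda>0$, they are equivalent to the existence of any constants $b_n$ and $s_n>0$ for which $(\Qh-b_n)/s_n\dto\No(0,1)$.
\end{enumerate}
\end{theorem}

Part (a) contains the theorem of \cite{FW} whenever $\max_kP_k\le1-\delta$ for a fixed $\delta>0$. Indeed, we then have $2\Lambda\ge\tau^2\{\min(1/K,\delta^2)-\pi_*/\tau\}$, and so under Eq.~\eqref{eq:FWass}
\[
\frac{1+\pi_*^4}{\Lambda}=O\Bigl(\frac Kn\Bigl[\frac1{n\pi_*^2}+\frac{\pi_*^2}{n}\Bigr]\Bigr)\to0 .
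\]
The same lower bound shows that if $K$ and $\pi_*$ are bounded, then $m\to\infty$ suffices. Thus the average degree may tend to zero, and power laws $\pi_i=i^{-a}$ with $0<a\le1$ are allowed. The groups may also be very small. With equal and bounded $\pi_i$, a partition into $n/2$ pairs gives a standard Normal limit exactly when the expected degree diverges.

On the other hand, Eq.~\eqref{eq:FWass} does not force $\Lambda$ to diverge.

\begin{proposition}[A Poisson limit]\label{prop:poisson}
Fix $\lambda>0$. Take Bernoulli edges with $\pi_i=n^{-1/4}$, and two groups, the smaller having $\lceil\sqrt{2\lambda}\,n^{1/4}\rceil$ nodes. Then $s^2\to4\lambda$ and
\[
\Qh-b\dto2(N-\lambda)+\tfrac12,\qquad N\sim\operatorname{Poisson}(\lambda).
\]
\end{proposition}

This sequence meets every hypothesis of \cite[Theorem 1]{FW}, yet no shift and scale make it Normal. The discrepancy arises in the proof of Lemma E.2 of that paper, where the variance factor is evaluated as $\sum_kP_k^2-2\sum_kP_k^3+3(\sum_kP_k^2)^2$. The last coefficient should be $1$, as in the corresponding formula of \cite{LQ}, and the factor then vanishes as $\max_kP_k\to1$.

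The example also shows that Theorem~\ref{thm:main} is sharp. For large $\lambda$ the limit law has an atom of order $\lambda^{-1/2}$, so the error in part (a) is of order $1/s$. By Cram\'er's expansion for the Poisson law \cite{Petrov}, the limiting tail ratio at $x=t\lambda^{1/6}$ tends to $e^{t^3/6}$ as $\lambda\to\infty$. Hence the relative error in part (b) need not vanish once $x$ is of order $s^{1/3}$.

\section{Modularity is a weighted edge count plus a small remainder}

Franke and Wolfe \cite[Theorem 3]{FW} observed that modularity is approximately linear in the edges. Their argument estimates each $\pi_i$ separately, which is why it needs large degrees. Ours rests on an exact identity. Let $G$ be the $K\times n$ membership matrix, so that $H=G^\top G-I$, and let $y=d-Dp$.

\begin{theorem}[Exact decomposition of modularity]\label{thm:dec}
We have $|c_e|\le2$ for all $e$, and whenever $D>0$,
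\[
\Qh-b=\sum_ec_e\xi_e+R,\qquad R=-\frac{y^\top Hy}{2D}=\frac{\|y\|^2-\|Gy\|^2}{2D}.
\]
Moreover $S=(y,Gy)$ can be written as $\sum_e\xi_eS_e$, for non-random vectors with $\|S_e\|^2\le12$.
\end{theorem}

Since $D$ is close to $2m$, the remainder is of order $V/m=\phi$ at most, however many nodes and groups there are. No individual degree has to concentrate.

The remainder is also controlled by the squared length of a sum of independent vectors. To exploit this without losing the rate, we use the randomized concentration inequality of Chen and Shao \cite{CS}. Pinelis and Molzon \cite{PM} take this route for smooth functions of vector sums. For tails we combine it with exponential tilting, as Shao and Zhou \cite{SZ} do for self-normalized statistics.

\section{Applying the limit theorem without a model for the edges}

In practice $b$ and $s$ are unknown. The following four steps replace them by estimates, with no need to choose a distribution for the edges.

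\begin{enumerate}
\item Form residuals. With $\mathcal C_{ij}=A_{ij}(d_i+d_j-A_{ij})-\sum_kA_{ik}A_{kj}$, put
\begin{equation}\label{eq:res}
\hat\xi_{ij}=A_{ij}-\frac{d_id_j+\mathcal C_{ij}}{D}=\frac1D\sums_{k,l}\bigl(A_{ij}A_{kl}-A_{ik}A_{jl}\bigr).
\end{equation}
The starred sum is over ordered pairs of distinct nodes outside $\{i,j\}$. Each of its terms has mean zero under the null. Such differences over four nodes are used to remove node effects by Jochmans \cite{Jochmans} and Graham \cite{Graham}.
\item Estimate the shift by $\hat b=\sum_eH_e\mathcal C_e/D$, so that $\Qh-\hat b=\sum_eH_e\hat\xi_e$.
\item Estimate the scale from squared residuals, in the manner of White \cite{White}. With $\hat P=Gd/D$, put
\[
\hat s^2=\sum_e\hat c_e^2\hat\xi_e^2,\qquad \hat c_{ij}=H_{ij}-\hat P_{g(i)}-\hat P_{g(j)}+\|\hat P\|^2 .
\]
\item Report the $p$-value $1-\Phi(Z)$, where $Z=(\Qh-\hat b)/\hat s$. Set $Z=0$ if $D$ or $\hat s$ vanishes.
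\end{enumerate}

\begin{theorem}[Normal approximation for studentized modularity]\label{thm:stud}
Assume Definition~\ref{def:null}.
\begin{enumerate}
\item[(a)] If $\Lambda/(1+\pi_*^4)\to\infty$, then $Z\dto\No(0,1)$.
\item[(b)] Suppose Eq.~\eqref{eq:bern} holds and $\Lambda>0$, and let $\varrho=(B+\pi_*)/\sqrt\Lambda$. There are $C,\gamma>0$ depending only on $\kappa$ such that $\sup_x|\Pr(Z\le x)-\Phi(x)|\le C\varrho$ and
\[
\Bigl|\frac{\Pr(Z>x)}{1-\Phi(x)}-1\Bigr|\le C(1+x^3)\varrho,\qquad 0\le x\le\gamma\varrho^{-1/3}.
\]
\end{enumerate}
\end{theorem}

For binary networks with $\pi_*\le1$, estimating the shift and scale therefore costs nothing in rate or in range. This holds even when the degrees are too small for any $\pi_i$ to be estimated consistently. Two consequences matter for data analysis: very many covariates can be screened at once, and no local power is lost.

\begin{corollary}
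Assume Definition~\ref{def:null} and Eq.~\eqref{eq:bern}, and fix $0<\alpha<1/2$.
\begin{enumerate}
\item[(a)] Consider $r$ group assignments, each with $\varrho\le\varrho_n\to0$, where $\log r=o(\varrho_n^{-2/3})$. The probability that any of their $p$-values falls below $\alpha/r$ is at most $\alpha+o(1)$.
\item[(b)] Let the edges be Poisson and $\varrho\to0$. For fixed $t>0$, consider the Poisson alternative with means $\pi_i\pi_j\exp(tc_{ij}/s)$. The test that rejects when $1-\Phi(Z)<\alpha$ has limiting power $\Phi(t+\Phi^{-1}(\alpha))$. So does the most powerful level-$\alpha$ test that knows all the parameters.
\end{enumerate}
\end{corollary}

By Eq.~\eqref{eq:c}, the alternative in part (b) has means of the form $\pi_i'\pi_j'\exp(tH_{ij}/s)$. It is thus a degree-corrected block model with the given groups.

\section{Discussion}

Under the null model, the accuracy of the Normal approximation to modularity is governed by the expected number $\Lambda$ of informative edges, measured against the size of individual edges and node parameters. Sparsity, heterogeneous degrees and numerous groups are not obstacles in themselves. A rare attribute can be an obstacle even in a large network, because few edges are expected among the nodes that carry it.

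Our results have limits. They need independent edges and groups that are not chosen by looking at the network. The necessity of $\Lambda\to\infty$ is proved for bounded $\pi_*$ only. Theorem~\ref{thm:stud}, unlike Theorem~\ref{thm:main}, is informative only when $\pi_*$ is small relative to $\sqrt\Lambda$. We have not optimized the constants, and we report no simulations. Error bounds that allow for dependent edges would be a natural next step.

\appendix

\section{Notation and tools}

Norms are Euclidean unless marked otherwise. An array indexed by pairs has norm $\|\xi\|^2=\sum_e\xi_e^2$, and is also viewed as a symmetric matrix with zero diagonal. The entrywise product is written $\circ$. We put $W=\sum_e\eta_e$, $\sigma_e^2=\E\eta_e^2$ and $\bar\Phi=1-\Phi$. The constant $C$ may change from line to line. In Appendices~\ref{app:iff} and~\ref{app:stud} it may depend on $\kappa$.

Besides textbook results \cite{Feller,Petrov}, we use the following three inequalities.

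\step{Chen--Shao \cite[Theorem 2.1]{CS}.} Let $X_e$ be independent, and let $\eta_e$ be a centered function of $X_e$, with $\sum_e\E\eta_e^2=1$. Define $W$ and $L$ as above. Let $\Delta$ be a function of all the $X_e$, and let $\Delta_e$ be a function of those other than $X_e$. Then
\begin{equation}\label{eq:CS}
\sup_x|\Pr(W+\Delta\le x)-\Phi(x)|\le6.1L+\E|W\Delta|+\sum_e\E|\eta_e(\Delta-\Delta_e)| .
\end{equation}

\step{Pinelis--Sakhanenko \cite{PS}.} Let $U_e$ be independent centered vectors in a Hilbert space, with $\sum_e\E\|U_e\|^k\le\frac12k!\,\sigma^2a^{k-2}$ for all $k\ge2$. Then
\begin{equation}\label{eq:PS}
\Pr\Bigl(\Bigl\|\sum_eU_e\Bigr\|\ge t\Bigr)\le2\exp\Bigl(-\frac{t^2}{2(\sigma^2+at)}\Bigr).
\end{equation}

\step{von Bahr--Esseen \cite{BE}.} For independent centered real $X_e$, we have $\E|\sum_eX_e|^{3/2}\le2\sum_e\E|X_e|^{3/2}$.

\medskip
We also record some moment bounds. Since $A_e\ge0$, we have $\E|\xi_e|\le2\mu_e$, and so by Cauchy--Schwarz
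\begin{equation}\label{eq:vmu}
v_e^2\le2\mu_e\E|\xi_e|^3 .
\end{equation}
Under Eq.~\eqref{eq:bern} this gives $v_e\le6B\mu_e$, while $v_e^{3/2}\le\E|\xi_e|^3$ gives $v_e\le9B^2$. Put $h_e=\exp\{|\xi_e|/(2B)\}$. Expanding the exponentials, Eq.~\eqref{eq:bern} also yields
\begin{gather}
\E h_e\le C,\qquad \E|\xi_e|^kh_e\le CB^{k-2}v_e\quad(k=2,3,4),\label{eq:mom}\\
\log\E e^{t\xi_e}\le v_et^2\quad\text{for }|t|\le1/(2B).\label{eq:mgf}
\end{gather}
Finally, the Poisson and negative Binomial edges mentioned after Eq.~\eqref{eq:bern} satisfy $\log\E e^{t\xi_e}\le Cv_et^2$ for $|t|\le1/C$. Taking $t=1/(C+\sqrt{v_e})$ in $|t\xi_e|^k\le2\,k!\,\{\cosh(t\xi_e)-1\}$ gives the stated order of $B$.

\section{Proof of Theorem \ref{thm:dec}}

Both $H_{ij}+p^\top Hp$ and $(Hp)_i+(Hp)_j$ lie in $[0,2]$, so $|c_e|\le2$. Substituting $d=Dp+y$,
\[
\frac{d^\top Hd}{2D}=d^\top Hp-\frac D2\,p^\top Hp+\frac{y^\top Hy}{2D}.
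\]
Now $\Qh=\sum_eH_eA_e-d^\top Hd/(2D)$, while $d^\top Hp=\sum_{i<j}A_{ij}\{(Hp)_i+(Hp)_j\}$ and $D/2=\sum_eA_e$. Hence $\Qh=\sum_ec_eA_e+R$. The same identity applied to the array $\mu$, for which $y=0$, gives $b=\sum_ec_e\mu_e$. Subtracting proves the decomposition.

Let $\one_e$ be the indicator vector of the two nodes of $e$, and put $w_e=\one_e-2p$. Then $y=\sum_eA_ew_e=\sum_e\xi_ew_e$. Since $\E d_i\le m$, we have $\|p\|^2\le\max_ip_i\le1/2$. The vectors $\one_e$ and $p$ are nonnegative, so $\|w_e\|^2\le2+4\|p\|^2\le4$ and $\|Gw_e\|^2\le4+4\|Gp\|^2\le8$. Take $S_e=(w_e,Gw_e)$. \qed

\section{Proof of Theorem \ref{thm:main}}

We first prove two lemmas on perturbed sums, one for absolute error and one for relative error.

\begin{lemma}\label{lem:abs}
Let $(\eta_e,U_e)$ be finitely many independent, centered, square-integrable pairs, with $\eta_e$ real, $U_e$ in a Euclidean space, and $\sum_e\E\eta_e^2=1$. Put $U=\sum_eU_e$. If $|T-W|\le\|U\|^2$ on an event $\cE$, then
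\begin{equation}\label{eq:abs}
\sup_x|\Pr(T\le x)-\Phi(x)|\le8.1L+7.5\E\|U\|^2+\Pr(\cE^c).
\end{equation}
Consequently, for all real $x$ and all $a\ge0$,
\begin{equation}\label{eq:anti}
\Pr\bigl(|W-x|\le a+\|U\|^2\bigr)\le a+17L+15\E\|U\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $t=\E\|U\|^2=\sum_e\E\|U_e\|^2$. Put
\[
\Delta=\min(1,\|U\|^2),\qquad\Delta_e=\min(1,\|U-U_e\|^2),\qquad\zeta_e=\min(1,\|U_e\|^2).
\]
Since $|\eta_e|\zeta_e\le\eta_e^2\one\{|\eta_e|>1\}+\|U_e\|^2$, we have $\sum_e\E|\eta_e|\zeta_e\le L+t$.

The off-diagonal sum $\Omega=\sum_{e\ne f}\langle U_e,U_f\rangle$ satisfies $\E\Omega^2\le2t^2$, and $\Delta\le|\Omega|+\sum_e\zeta_e$. Therefore
\[
\E|W\Delta|\le\sqrt2\,t+\sum_e\E|W-\eta_e|\,\E\zeta_e+\sum_e\E|\eta_e|\zeta_e\le L+(2+\sqrt2)t .
\]
Next, $|\Delta-\Delta_e|\le2\|U-U_e\|\|U_e\|+\zeta_e$. By independence and Cauchy--Schwarz,
\[
\sum_e\E|\eta_e(\Delta-\Delta_e)|\le2\sqrt t\sum_e\E|\eta_e|\|U_e\|+L+t\le L+3t .
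\]
By Eq.~\eqref{eq:CS}, the distribution functions of $W+\Delta$ and $W-\Delta$ are within $8.1L+(5+\sqrt2)t$ of $\Phi$. Outside an event of probability at most $\Pr(\cE^c)+t$, we have $W-\Delta\le T\le W+\Delta$. This proves Eq.~\eqref{eq:abs}.

The probability in Eq.~\eqref{eq:anti} equals $\Pr(W-\|U\|^2\le x+a)-\Pr(W+\|U\|^2<x-a)$. Apply Eq.~\eqref{eq:abs} to both terms.
\end{proof}

We now return to $\eta_e=c_e\xi_e/s$.

\begin{lemma}\label{lem:rel}
Assume Eq.~\eqref{eq:bern}, and let $\rho\ge2B/s$ and $M\ge1$. Let $U=\sum_e\xi_eu_e$, for non-random vectors with $\sum_ev_e\|u_e\|^2\le M$ and $B\|u_e\|\le M\rho$. Put $Y=(\sum_e\eta_e^2-1)/\rho$. Suppose that $T=T_1/T_2$ whenever $T_2>0$, and that
\[
|T_1-W|\le M\rho(1+\|U\|^2),\qquad|T_2-1|\le M\rho(1+\|U\|+|Y|)
\]
on an event $\cE$ with $\Pr(\cE^c)\le M\exp(-\rho^{-2/3}/M)$. Then there are $C,\gamma>0$, depending only on $M$, such that
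\[
\bigl|\Pr(T>x)/\bar\Phi(x)-1\bigr|\le C\rho(1+x^3),\qquad0\le x\le\gamma\rho^{-1/3}.
\]
The same holds for $-T$.
\end{lemma}

\begin{proof}
We take $\gamma\le1$. If $\rho$ exceeds a fixed constant, then $x$ is bounded and the claim is trivial, so we assume $\rho$ is small. We have $|\eta_e|\le\rho|\xi_e|/B$, and so by Eq.~\eqref{eq:mom}
\begin{equation}\label{eq:mom2}
e^{|\eta_e|/(2\rho)}\le h_e,\qquad\sigma_e\le3\rho,\qquad\E|\eta_e|^kh_e\le C\rho^{k-2}\sigma_e^2\quad(k=2,3,4).
\end{equation}
The argument is unchanged if all $\eta_e$ change sign, so it suffices to treat $T$.

\step{Step 1: An exceptional event.} By Eq.~\eqref{eq:PS}, $\Pr(\|U\|>\rho^{-1/3})\le2\exp(-\rho^{-2/3}/C)$.

For $Y$, put $\zeta_e=\eta_e^2\one\{|\eta_e|\le\rho^{1/3}\}$. By Eq.~\eqref{eq:mom2},
\[
\sum_e\E(\eta_e^2-\zeta_e)\le Ce^{-\rho^{-2/3}/2},\qquad\sum_e\Pr(\zeta_e\ne\eta_e^2)\le C\rho^{-2/3}e^{-\rho^{-2/3}/2}.
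\]
For $|\theta|\le\rho^{-4/3}/2$ we have $e^{|\theta|\zeta_e}\le h_e$, and hence $\E e^{\theta\zeta_e}\le\exp(\theta\E\zeta_e+C\theta^2\rho^2\sigma_e^2)$. Chernoff's bound, with $|\theta|$ a small multiple of $\rho^{-4/3}$, gives
\[
\Pr\Bigl(\Bigl|\sum_e(\zeta_e-\E\zeta_e)\Bigr|>\rho^{2/3}/2\Bigr)\le2\exp(-\rho^{-2/3}/C).
\]
Thus the event $\mathcal G=\cE\cap\{\|U\|\le\rho^{-1/3},\,|Y|\le\rho^{-1/3}\}$ satisfies
\begin{equation}\label{eq:good}
\Pr(\mathcal G^c)\le C\exp(-\rho^{-2/3}/C)\le C\rho\,\bar\Phi(x)
\end{equation}
throughout the stated range of $x$, provided $\gamma$ is small enough.

\step{Step 2: The linear term.} Let $\psi(x)=\log\E e^{xW}$, and let $\Pr_x$ have density $e^{xW-\psi(x)}$, with expectation $\E_x$. Under $\Pr_x$ the edges remain independent. For $0\le x\le1/(2\rho)$, the law of edge $e$ has density $e^{x\eta_e}/\E e^{x\eta_e}\le h_e$ with respect to its original law. Hence
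\begin{equation}\label{eq:third}
|\psi'''(x)|\le\sum_e\E_x|\eta_e-\E_x\eta_e|^3\le C\rho .
\end{equation}
It follows that $\psi''(x)=1+O(\rho x)$, $\psi'(x)=x+O(\rho x^2)$ and $\psi(x)=x^2/2+O(\rho x^3)$. The classical Berry--Esseen theorem now gives
\begin{equation}\label{eq:tiltBE}
\sup_u|{\textstyle\Pr_x}(W-x\le u)-\Phi(u)|\le C\rho(1+x^2).
\end{equation}
The function $\chi(u)=e^{-xu}\one\{u>0\}$ has total variation at most $2$. Its standard Normal expectation is $e^{x^2/2}\bar\Phi(x)\ge1/\{C(1+x)\}$. Therefore
\begin{equation}\label{eq:lin}
\Pr(W>x)=e^{\psi(x)-x^2}\E_x\chi(W-x)=\bar\Phi(x)\bigl\{1+O(\rho(1+x^3))\bigr\}.
\end{equation}

\step{Step 3: The perturbation under tilting.} Write $F=(U,Y)=\sum_eF_e$, with $F_e=(\xi_eu_e,(\eta_e^2-\sigma_e^2)/\rho)$. By Eqs.~\eqref{eq:mom} and~\eqref{eq:mom2},
\[
\nu_e:=\E\|F_e\|^2h_e\le C(v_e\|u_e\|^2+\sigma_e^2).
\]
Hence $\E_x\|F-\E_xF\|^2\le\sum_e\nu_e\le C$. Since $\E F_e=0$ and $\E e^{x\eta_e}\ge1$,
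\[
\|\E_xF_e\|\le\|\E F_e(e^{x\eta_e}-1)\|\le x\E\|F_e\||\eta_e|h_e\le Cx\sigma_e\sqrt{\nu_e}.
\]
Summing over $e$ and using Cauchy--Schwarz gives $\|\E_xF\|\le Cx$.

\step{Step 4: Comparison.} On $\mathcal G$ we have $T_2>0$ and
\[
|(T_1-xT_2)-(W-x)|\le\Gamma:=C\rho(1+x^2+\|F\|^2),\qquad x\Gamma\le C .
\]
Suppose that $\mathcal G$ occurs together with exactly one of $\{T>x\}$ and $\{W>x\}$. Then $|W-x|\le\Gamma$, and so $e^{-xW}\le Ce^{-x^2}$. Consequently
\[
|\Pr(T>x)-\Pr(W>x)|\le\Pr(\mathcal G^c)+Ce^{\psi(x)-x^2}{\textstyle\Pr_x}(|W-x|\le\Gamma).
\]
By Step 3, $\Gamma\le C\rho(1+x^2)+C\rho\|F-\E_xF\|^2$. Apply Eq.~\eqref{eq:anti} under $\Pr_x$, to the standardized version of $W$ and a multiple of $\sqrt\rho\,(F-\E_xF)$. With Eq.~\eqref{eq:third}, this gives $\Pr_x(|W-x|\le\Gamma)\le C\rho(1+x^2)$. Finally, $e^{\psi(x)-x^2}\le C(1+x)\bar\Phi(x)$. Combining these bounds with Eqs.~\eqref{eq:good} and~\eqref{eq:lin} proves the lemma.
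\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $T=(\Qh-b)/s$ and $\cE=\{D\ge m\}$. By Theorem~\ref{thm:dec}, we have $s\le2\sqrt V$ and $\E\|S\|^2\le12V$, and on $\cE$
\[
|T-W|\le\|S\|^2/(2ms).
\]

\step{Part (a).} By Cantelli's inequality,
\begin{equation}\label{eq:cant}
\Pr(\cE^c)=\Pr\Bigl(\sum_e\xi_e<-\frac m2\Bigr)\le\frac{V}{V+m^2/4}\le\frac{\sqrt V}{m}\le\frac{2\phi}{s}.
\end{equation}
Apply Lemma~\ref{lem:abs} with $U=S/\sqrt{2ms}$, for which $\E\|U\|^2\le6\phi/s$. This gives the bound $8.1L+47\phi/s$. If $\E|\xi_e|^3\le Bv_e$, then $L\le2B/s$, and $\phi\le2B$ by Eq.~\eqref{eq:vmu}. The bound is then at most $110.2B/s$.

\step{Part (b).} Now $V\le6Bm$, and so $m/B\ge s^2/(24B^2)$. By Eq.~\eqref{eq:PS},
\begin{equation}\label{eq:Dtail}
\Pr(D<m)\le2\exp\{-m/(52B)\}\le2\exp\{-s^2/(CB^2)\}.
\end{equation}
Take $\rho=2B/s$, $U=S/\sqrt V$, $T_1=T$ and $T_2=1$. Then $\sum_ev_e\|u_e\|^2\le12$ and $B\|u_e\|\le\sqrt{12}\,\rho$. On $\cE$ we have $|T-W|\le\phi\|U\|^2/(2s)\le2\rho\|U\|^2$. Lemma~\ref{lem:rel} therefore applies with an absolute constant $M$.
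\end{proof}

\section{Proofs of Theorem \ref{thm:iff} and Proposition \ref{prop:poisson}}\label{app:iff}

From now on Definition~\ref{def:null} holds. Since $\xi_e\ge-\mu_e$, we have $|\xi_e|^3\le\xi_e^3+2\mu_e\xi_e^2$, and so
\begin{equation}\label{eq:abs3}
\E|\xi_e|^3\le(\kappa+2\pi_*^2)v_e .
\end{equation}
Put $q=\pi/\tau$, so that $P=Gq$, and define
\[
\epsilon=\frac{\pi_*}\tau,\qquad\omega=\frac{\sqrt\Lambda+\pi_*}\tau,\qquad c^0_{ij}=H_{ij}-P_{g(i)}-P_{g(j)}+\|P\|^2 .
\]
Note that $\Lambda\le m$ and $(1-\epsilon)\tau^2\le2m\le\tau^2$.

If no group is dominant, let $J=G^\top G$. If a group is dominant, label it $1$ and let
\[
J_{ij}=(G^\top G)_{ij}+1-\one\{g(i)=1\}-\one\{g(j)=1\}.
\]
In both cases $J$ has entries in $\{0,1,2\}$, and for $i\ne j$ we have $J_{ij}\neq0$ exactly when $\{i,j\}\in\cI$. Moreover
\begin{equation}\label{eq:J}
J-G^\top G=a\one^\top+\one a^\top\quad\text{for some vector }a .
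\end{equation}

\begin{lemma}\label{lem:w}
If $\epsilon$ is below a suitable absolute constant, then:
\begin{enumerate}
\item[(i)] $|p_i-q_i|\le2\epsilon q_i$, $\ |c_e-c^0_e|+|c_e^\FW-c_e^0|\le C\epsilon$, and $|s-s_\FW|\le C\pi_*$;
\item[(ii)] $0\le b-b_\FW\le\pi_*^2\sum_eH_e\mu_e/(2m)\le\pi_*^2/2$;
\item[(iii)] $c_e\ge1/10$ and $c_e^\FW\ge1/10$ for $e\in\cI$;
\item[(iv)] $(Jq)_i\le3\omega$, $\ |c_e-J_e|\le C\omega$, and $\sum_{j\ne i}c_{ij}^2q_j\le C\omega$;
\item[(v)] both $s$ and $s_\FW$ lie between $\sqrt\Lambda/C$ and $C(\sqrt\Lambda+\pi_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $p_i=q_i(1-q_i)/(1-\|q\|^2)$, with $q_i\le\epsilon$ and $\|q\|^2\le\epsilon$. This gives the first bound. Hence $(Hp)_i=(Gp)_{g(i)}-p_i$ and $f_i=(P_{g(i)}-q_i)/(1-q_i)$ both equal $P_{g(i)}+O(\epsilon)$. Their averages with weights $p_i$ equal $\|P\|^2+O(\epsilon)$, which gives the second bound. The third follows from the triangle inequality, since $\epsilon\sqrt V\le C\pi_*$.

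(ii) Substituting $\E d_i=\pi_i(\tau-\pi_i)$ and $2m=\tau^2-\|\pi\|^2$ gives
\[
b-b_\FW=\frac1{2m}\sum_{i<j}H_{ij}\mu_{ij}(\pi_i^2+\pi_j^2-\pi_i\pi_j),
\]
and the last factor lies in $[0,\pi_*^2]$.

(iii) For a pair inside a group $k$ that is not dominant, $c_e^0\ge(1-P_k)^2\ge1/9$. Any other informative pair joins two distinct groups outside the dominant group, and then $c_e^0\ge P_1^2-(1-P_1)\ge1/9$. Now use (i).

(iv) Consider a set of nodes all of whose pairs are informative, and let $t$ be the sum of $\pi_i$ over this set. Then $t^2\le2\Lambda+\pi_*t$, so $t\le\sqrt{2\Lambda}+\pi_*$. Each row of $J$ is supported on such a set, whence $(Jq)_i\le3\omega$. By Eq.~\eqref{eq:J},
\[
c^0_{ij}=J_{ij}-(Jq)_i-(Jq)_j+q^\top Jq .
\]
With (i) and $\epsilon\le\omega$, this gives the second bound. The third follows from $c_{ij}^2\le2|c_{ij}|\le2J_{ij}+C\omega$.

(v) The lower bounds follow from (iii). By (iv), $s\le2\sqrt{\kappa\Lambda}+C\omega\sqrt V$, and (i) transfers the upper bound to $s_\FW$.
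\end{proof}

\begin{lemma}\label{lem:R}
Suppose $\pi_*$ and $\Lambda$ are bounded and $m\to\infty$. Then $R=r_n+o_P(1)$ for a bounded non-random sequence $r_n$. If there is a dominant group, then $r_n=\phi/2+o(1)$.
\end{lemma}

\begin{proof}
Here $\omega\to0$, and $D/(2m)\to1$ in probability. Since $\sum_iy_i=0$, Eq.~\eqref{eq:J} gives
\[
y^\top Hy=y^\top(J-I)y=\sum_{e,f}k_{ef}\xi_e\xi_f,\qquad k_{ef}=w_e^\top(J-I)w_f .
\]
By Lemma~\ref{lem:w}, every entry of $(J+I)p$ is at most $C\omega$. Hence
\[
k_{ef}=\sum_{i\in e,\,j\in f}(J-I)_{ij}+O(\omega),\qquad|k_{ef}|\le C,\qquad\sum_f|k_{ef}|v_f\le C\omega m .
\]
The sum over $e\ne f$ thus has mean zero and variance $2\sum_{e\ne f}k_{ef}^2v_ev_f\le C\omega m^2$. By the von Bahr--Esseen inequality and Eq.~\eqref{eq:abs3}, $\E|\sum_ek_{ee}(\xi_e^2-v_e)|^{3/2}\le Cm$. Both sums are $o_P(m)$, so we may take $r_n=-\sum_ek_{ee}v_e/(4m)$.

For pairs inside a dominant group, $k_{ee}=-2+O(\omega)$. The remaining pairs have total variance at most $\kappa\tau^2(1-P_1)\le C\omega m$, by the proof of Lemma~\ref{lem:w}(iv). This gives $r_n=\phi/2+o(1)$.
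\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
For part (a), we have $\epsilon\le\pi_*/\sqrt\Lambda\to0$, and Lemma~\ref{lem:w}(v) gives the order of $s$ and $s_\FW$. Theorem~\ref{thm:main}(a) and Eq.~\eqref{eq:abs3} give the bound for $(\Qh-b)/s$. By Lemma~\ref{lem:w},
\[
|b-b_\FW|/s+|s_\FW/s-1|\le C(1+\pi_*^2)/\sqrt\Lambda,
\]
so the bound carries over to $(\Qh-b_\FW)/s_\FW$.

For part (b), statement (i) implies all the others by part (a). Suppose (i) fails. Pass to a subsequence along which $\Lambda\to\lambda<\infty$, and along which a dominant group either always or never exists. Let $(b',s')$ denote either $(b,s)$ or $(b_\FW,s_\FW)$. Statements (ii) and (iii) presuppose that $s'>0$ eventually.

\step{Case 1: $\lambda>0$.} By Lemma~\ref{lem:R},
\[
\Qh-b-r_n=\Sigma_1+\Sigma_2+o_P(1),\qquad\Sigma_1=\sum_{e\in\cI}c_e\xi_e,\quad\Sigma_2=\sum_{e\notin\cI}c_e\xi_e .
\]
These two sums are independent and have bounded variances. Along a further subsequence they converge in distribution to independent limits. By Lemma~\ref{lem:w}(iii), $\Sigma_1\ge-2\Lambda$ and $\Var\Sigma_1\ge\Lambda/C$. By Rosenthal's inequality and Eq.~\eqref{eq:abs3}, $\E|\Sigma_1|^3$ is bounded. The limit of $\Sigma_1$ therefore has positive variance and is bounded below, so it is not Normal.

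By Cram\'er's decomposition theorem, a sum of two independent variables can be Normal only if each is Normal or constant. Hence the limit of $\Sigma_1+\Sigma_2$ is neither Normal nor constant. By the convergence of types theorem, no shift and scale give $\Qh$ a standard Normal limit. This also proves the last assertion of the theorem.

\step{Case 2: $\lambda=0$, with a dominant group.} We have
\[
\Qh-b'=\sum_ec_e\xi_e+(r_n+b-b')+o_P(1).
\]
The sum is centered with bounded variance, and so is uniformly integrable. The middle term is bounded, and is at least $1/(2\kappa)-o(1)$. Thus every subsequential limit law of $\Qh-b'$ has positive mean. But $s'$ is bounded, so (ii) or (iii) would give a subsequential limit $\No(0,\sigma^2)$ with $\sigma\ge0$. This is a contradiction.

\step{Case 3: $\lambda=0$, with no dominant group.} Here $\Lambda=\sum_eH_e\mu_e$. If $\Lambda=0$, then $H=0$ and $s'=0$, so assume $\Lambda>0$. For $i\ne j$ we have $\E(d_id_j)\le\mu_{ij}\tau^2+v_{ij}\le Cm\mu_{ij}$. Hence $\E|\Qh|\one\{D\ge m\}\le C\Lambda$, and similarly $|b'|\le C\Lambda$. Since $s'\ge\sqrt\Lambda/C$, the ratio $(\Qh-b')/s'$ tends to zero in probability. Again (ii) and (iii) fail.
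\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poisson}]
The informative pairs are those inside the small group. Thus $\Lambda\to\lambda$, and the Binomial count $\sum_{e\in\cI}A_e$ converges in distribution to $N$. The weight $c_e^0$ equals $2P_1^2$ inside the small group, $-2P_1P_2$ between the groups, and $2P_2^2$ inside the large group. By Lemma~\ref{lem:w}(i), $c_e\to2$ uniformly on $\cI$, and
\[
\sum_{e\notin\cI}c_e^2v_e\le C(\tau^2P_2^3+\pi_*^2)\to0,
\]
because $\tau P_2$ is bounded and $P_2\to0$. Hence $s^2\to4\lambda$ and $\sum_ec_e\xi_e\dto2(N-\lambda)$. Since $\phi\to1$, Lemma~\ref{lem:R} gives $R\to1/2$ in probability.
\end{proof}

\section{Proofs of Theorem \ref{thm:stud} and its Corollary}\label{app:stud}

For a symmetric array $a$ with zero diagonal, let $\mathcal T(a)_{ij}=\sum^*_{k,l}(a_{ij}a_{kl}-a_{ik}a_{jl})$. The two forms of Eq.~\eqref{eq:res} agree because
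\begin{align*}
\sums_{k,l}A_{kl}&=D-2(d_i+d_j-A_{ij}),\\
\sums_{k,l}A_{ik}A_{jl}&=(d_i-A_{ij})(d_j-A_{ij})-\sum_kA_{ik}A_{kj}.
\end{align*}
Thus $D\hat\xi=\mathcal T(A)$, and under the null $\mathcal T(\mu)=0$.

Put $z=d-\E d$ and $\rho_0=(1+\pi_*)/\sqrt\Lambda$. For $M\ge1$ define the event
\[
\cE_M=\{D\ge m,\ \|\xi\|+\|z\|\le M\tau\}.
\]
The next lemma bounds the estimation errors on $\cE_M$. The one after it will bound $\Pr(\cE_M^c)$.

\begin{lemma}\label{lem:est}
Suppose $\rho_0$ is sufficiently small. There is a vector $U=\sum_e\xi_eu_e$, with non-random $u_e$ satisfying $\sum_ev_e\|u_e\|^2\le C$ and $\|u_e\|\le C/\sqrt\Lambda$, such that on $\cE_M$
\begin{align}
|(\Qh-\hat b)/s-W|&\le C\rho_0(1+\|U\|^2),\label{eq:num}\\
|\hat s/s-1|&\le\Bigl|\sum_e\eta_e^2-1\Bigr|+C_M\rho_0(1+\|U\|).\label{eq:den}
\end{align}
Here $C_M$ depends only on $M$ and $\kappa$.
\end{lemma}

\begin{proof}
Since $\epsilon\le\rho_0$, Lemma~\ref{lem:w} applies. Thus $s$ is of exact order $\sqrt\Lambda\le\tau$, and $D\ge\tau^2/4$ on $\cE_M$. Define
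\[
z_+=D-2m,\qquad z_i'=\sum_j\frac{\pi_j}{\pi_*}\xi_{ij},\qquad\tilde z_{ik}=\sum_{j:g(j)=k}\xi_{ij},
\]
and let $X=(\xi,z,z',\tilde z,Gz,z_+)/\tau$. Each $\xi_e$ enters $X$ with a coefficient vector of norm at most $C/\tau$. We take $U=(X,X',X'')$, with $X'$ and $X''$ defined below. Their coefficient vectors will have norms at most $C/\tau$ and $C|c_e|/s$ respectively, so that $U$ has the stated properties.

Since $y=z-z_+p$, we have $\|S\|\le C\tau\|X\|$. Hence $|R|\le C\|X\|^2$ on $\cE_M$.

\step{Step 1: The shift.} Regard $\Psi(A)=\sum_eH_e\mathcal C_e$ as a quadratic form in the edges. Then $D\hat b=\Psi(A)$, and $2mb=\Psi(\mu)$ because $\mathcal T(\mu)=0$. The coefficient of $A_eA_f$ in $\Psi$ is bounded, and it vanishes unless $e$ and $f$ share a node. The pairs sharing a node with a given $e$ have total mean at most $2\tau\pi_*$. Therefore $|b|\le C\tau\pi_*$, and
\[
\Psi(A)=\Psi(\mu)+\sum_ea_e\xi_e+\Psi(\xi)
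\]
for non-random $|a_e|\le C\tau\pi_*$. It follows that
\[
D(\hat b-b)=\tau^2\pi_*X'+\Psi(\xi),\qquad X'=\frac1{\tau^2\pi_*}\sum_e(a_e-2b)\xi_e .
\]
Direct expansion gives
\[
\Psi(\xi)=\sum_iz_i\tilde z_{i,g(i)}-\sum_eH_e\xi_e^2-\tfrac12\|\tilde z\|^2+\|\xi\|^2 .
\]
Hence $|\hat b-b|\le C(\pi_*|X'|+\|X\|^2)$. Together with the bound on $R$, this proves Eq.~\eqref{eq:num}.

\step{Step 2: The residuals.} We have $\mathcal T(A)=\mathcal L+\mathcal T(\xi)$, where
\[
\mathcal L_{ij}=\sums_{k,l}\bigl(\xi_{ij}\pi_k\pi_l+\pi_i\pi_j\xi_{kl}-\pi_j\xi_{ik}\pi_l-\pi_i\pi_k\xi_{jl}\bigr).
\]
The sums that appear here are
\begin{align*}
\sums_{k,l}\pi_k\pi_l&=2m+O(\tau\pi_*),\\
\sums_{k,l}\xi_{kl}&=z_+-2(z_i+z_j-\xi_{ij}),\\
\sums_{k,l}\xi_{ik}\pi_l&=(\tau-\pi_i-\pi_j)(z_i-\xi_{ij})-\pi_*z_i'+\pi_j\xi_{ij},
\end{align*}
and the last of these with $i$ and $j$ exchanged. Thus $\mathcal L_{ij}=2m\xi_{ij}-\tau(\pi_jz_i+\pi_iz_j)+r_{ij}$, where
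\[
|r_{ij}|\le C\bigl\{\tau\pi_*|\xi_{ij}|+\pi_i\pi_j|z_+|+\pi_*\pi_j(|z_i|+|z_i'|)+\pi_*\pi_i(|z_j|+|z_j'|)\bigr\}.
\]
Using $\|\pi\|\le\tau$ and $\|\pi\|^2\le\tau\pi_*$, we obtain $\|r\|\le C\tau^2\pi_*\|X\|$. The closed form of $\mathcal T$ gives, on $\cE_M$,
\[
\|\mathcal T(\xi)\|+|z_+|\|\xi\|\le C\bigl(|z_+|\|\xi\|+\|z\|^2+\|\xi\|^2\bigr)\le C_M\tau^2\|X\| .
\]
Put $\ell_{ij}=(\tau^2/D)(q_jz_i+q_iz_j)$. Since $2m=D-z_+$, we conclude that
\begin{equation}\label{eq:xi}
\|\hat\xi-(\xi-\ell)\|\le C_M(1+\pi_*)\|X\|,\qquad\|\xi-\ell\|\le C_M\tau .
\end{equation}

\step{Step 3: The weights.} We have $\hat P-P=Gy/D+G(p-q)$. By Lemma~\ref{lem:w}(i),
\[
\max_e|\hat c_e-c_e|\le4\|\hat P-P\|+C\epsilon\le C(\|X\|+\pi_*)/\tau .
\]
Also $|\hat c_e|\le2$ and $\hat s=\|\hat c\circ\hat\xi\|$. Writing $\tilde s=\|c\circ(\xi-\ell)\|$, Eq.~\eqref{eq:xi} gives
\begin{equation}\label{eq:st}
|\hat s-\tilde s|\le C_M(1+\pi_*)(1+\|X\|).
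\end{equation}

\step{Step 4: The effect of the fitted degrees.} The term $\ell$ is too large to be removed by the triangle inequality, so we expand the square:
\[
\tilde s^2=s^2\sum_e\eta_e^2-2\sum_ec_e^2\xi_e\ell_e+\sum_ec_e^2\ell_e^2 .
\]
Let $X_i''=s^{-1}\sum_{j\ne i}c_{ij}^2(\pi_j/\pi_*)\xi_{ij}$. On $\cE_M$, the cross term satisfies
\[
\Bigl|\sum_ec_e^2\xi_e\ell_e\Bigr|=\frac{\tau^2}{D}\,\epsilon s\,|\langle z,X''\rangle|\le C_M\pi_*s\|X''\| .
\]
By Lemma~\ref{lem:w}(iv), the last term satisfies
\[
\sum_ec_e^2\ell_e^2\le C\sum_iz_i^2\sum_{j\ne i}c_{ij}^2q_j^2\le C\epsilon\omega\|z\|^2\le C_M\pi_*s .
\]
Therefore
\[
|\tilde s/s-1|\le|\tilde s^2/s^2-1|\le\Bigl|\sum_e\eta_e^2-1\Bigr|+C_M\rho_0(1+\|X''\|).
\]
Combining this with Eq.~\eqref{eq:st} proves Eq.~\eqref{eq:den}.
\end{proof}

\begin{lemma}\label{lem:sq}
Let $X_i$ be independent and centered, with $\log\E e^{\theta X_i}\le a_i\theta^2$ for $|\theta|\le1/\rho$. Suppose $\max_ia_i\le\rho$ and $\sum_ia_i\le1$. Then $\Pr(\sum_iX_i^2>C)\le Ce^{-1/(32\rho)}$ for an absolute constant $C$.
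\end{lemma}

\begin{proof}
Put $\nu=1/(32\rho)$. For $0<u\le1$, take $\theta=u/(4\rho)$. Since $\cosh t-1\ge t^2e^{t/2}/C$ for $t\ge0$,
\[
\Pr(|X_i|>u)\le\frac{\E\cosh(\theta X_i)-1}{\cosh(\theta u)-1}\le\frac{Ca_i\theta^2e^{\rho\theta^2}}{\theta^2u^2e^{\theta u/2}}=\frac{Ca_i}{u^2}e^{-2\nu u^2}.
\]
In particular $\Pr(\max_i|X_i|>1)\le Ce^{-2\nu}$. With $\zeta_i=\min(X_i^2,1)$,
\begin{align*}
\E(e^{\nu\zeta_i}-1-\nu\zeta_i)&=\int_0^12\nu u(e^{\nu u^2}-1)\Pr(|X_i|>u)\,du\\
&\le Ca_i\nu^2\int_0^1ue^{-\nu u^2}du\le C\nu a_i .
\end{align*}
As $\E\zeta_i\le\E X_i^2\le2a_i$, we get $\E\exp(\nu\sum_i\zeta_i)\le e^{C\nu}$. Markov's inequality gives $\Pr(\sum_i\zeta_i>C+1)\le e^{-\nu}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stud}]
For part (a), the hypothesis gives $\rho_0\to0$. By Eq.~\eqref{eq:abs3} and Lemma~\ref{lem:w}(v) it also gives $L\to0$. We use only these two facts. First, $W\dto\No(0,1)$. Second, truncating at $|\eta_e|=1$ shows that $\E|\sum_e\eta_e^2-1|\le2L+\sqrt L\to0$. Third, $\E\|U\|^2\le C$ and $\E(\|\xi\|^2+\|z\|^2)=3V\le C\tau^2$. With Eq.~\eqref{eq:cant}, this gives $\limsup\Pr(\cE_M^c)\le C/M^2$. Lemma~\ref{lem:est} now shows that $Z-W\to0$ in probability.

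For part (b) we may assume that $\varrho$ is small, since otherwise both claims are trivial. From $\mu_e/\kappa\le v_e\le6B\mu_e$ we get $B\ge1/(6\kappa)$. We can therefore choose $C_0$, depending only on $\kappa$, such that
\[
\rho:=C_0\varrho\ge\max(\rho_0,\,2B/s,\,2B/\tau).
\]
Split $z_i=z_i^{>}+z_i^{<}$, where $z_i^{>}=\sum_{j>i}\xi_{ij}$. Each of the three families $(z_i^{>})$, $(z_i^{<})$ and $(\xi_e)$ consists of independent variables. After division by $\sqrt\kappa\,\tau$, each satisfies the hypotheses of Lemma~\ref{lem:sq} by Eq.~\eqref{eq:mgf}. The constants are $q_i$ for the first two families and $q_iq_j$ for the third, and all are at most $\epsilon\le\rho$. Together with Eq.~\eqref{eq:Dtail}, this gives $\Pr(\cE_M^c)\le Ce^{-1/(C\rho)}$ for some $M$ depending only on $\kappa$.

By Lemma~\ref{lem:est}, we may now apply Lemma~\ref{lem:rel} with $T_1=(\Qh-\hat b)/s$ and $T_2=\hat s/s$, both set to zero when $D=0$. This gives the relative error bound for $Z$, and also for $-Z$.

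Since $(1+x^3)\bar\Phi(x)$ is bounded for $x\ge0$, the absolute error is at most $C\varrho$ for $|x|\le\gamma\varrho^{-1/3}$. Outside this range the same bound follows by monotonicity, because $\bar\Phi(\gamma\varrho^{-1/3})\le C\varrho$.
\end{proof}

\begin{proof}[Proof of the Corollary]
For part (a), the threshold $x$ with $\bar\Phi(x)=\alpha/r$ satisfies $0\le x\le\sqrt{2\log(r/\alpha)}=o(\varrho_n^{-1/3})$. Apply Theorem~\ref{thm:stud}(b) and the union bound.

For part (b), tilting a Poisson law multiplies its mean, so the alternative is exactly the measure $\Pr_t$ from the proof of Lemma~\ref{lem:rel}. Its likelihood ratio $e^{tW-\psi(t)}$ has bounded second moment $e^{\psi(2t)-2\psi(t)}$. We have $\rho_0\to0$ and $L\le6B/s\to0$, so $Z-W\to0$ in probability under the null. By Cauchy--Schwarz the same holds under $\Pr_t$. By Eq.~\eqref{eq:tiltBE}, $W-t\dto\No(0,1)$ under $\Pr_t$, which gives the stated power. The Neyman--Pearson test rejects for large $W$, and so it has the same limiting power.
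\end{proof}

\end{document}
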